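# Ergodic, primal convergence in dual subgradient schemes for inconsistent convex programs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a subgradient method is run on the Lagrange dual of a convex program whose constraints may be impossible to satisfy, and that the subproblem solutions are averaged with the step lengths as weights. Where do the averages go? For programs over a compact convex set, Önnheim, Gustavsson, Strömberg, Patriksson and Larsson showed that they approach the points of minimum Euclidean infeasibility. For linear programs with exactly solved subproblems, they also showed that the objective is minimized among those points. We give a short, self-contained proof of both statements. It applies the usual one-step estimate for a projected subgradient iteration to a reference point that moves along the vector of minimum infeasibility. The same proof gives the stronger conclusion for every program with finite-valued convex functions over a nonempty compact convex set, without any constraint qualification. We require only that the step lengths tend to zero and have a divergent sum, that the subproblem errors tend to zero, and that the normal vectors used in the conditional form of the method stay bounded.

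**Mathematics Subject Classification** 90C25 · 90C30 · 90C46

## 1 Introduction and motivation

Lagrangian relaxation replaces a constrained problem by a family of easier subproblems, which are coordinated through multipliers. When the multipliers are updated by a subgradient method, the subproblem solutions need not approach feasibility. The classical remedy is to average them. For consistent problems having a dual optimal solution, suitable averages approach the primal optimal set; see [15, pp. 116–118] and [14] for linear programs, and [6–8] for convex programs.

When the constraints are inconsistent, the multipliers diverge, and there is no dual optimum from which to measure their distance. Önnheim et al. [11] showed that the averages nevertheless have a meaningful limiting behaviour. Their proof introduces a homogeneous dual problem and an associated saddle-point problem, and shows that a rescaled multiplier sequence is a conditional $\varepsilon$-subgradient sequence for that dual. For linear programs it then uses the faces of the underlying polytope to identify a further subgradient sequence, belonging to the dual of a consistent program. Both reductions end in convergence theorems from [8].

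Our purpose is to show that these reductions can be avoided. The role of the missing dual optimum can be played by a point that travels along a fixed ray. One telescoping sum then controls both the multipliers and the objective value, in the consistent and the inconsistent case alike.

## 2 Preliminaries and main result

We study the program to

$$
\text{minimize } f(\mathbf x)\quad\text{subject to}\quad \mathbf g(\mathbf x)\le \mathbf 0,\quad \mathbf x\in X. \tag{2.1}
$$

Throughout, $X\subset\mathbb R^n$ is nonempty, convex and compact, and $f$ and the components of $\mathbf g=(g_1,\dots,g_m)$ are convex functions from $\mathbb R^n$ to $\mathbb R$, hence continuous. We do not assume that (2.1) has a feasible point. The program is called *linear* if $f$ and $\mathbf g$ are affine and $X$ is polyhedral. Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $[\,\cdot\,]_+$ is the componentwise positive part.

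The points of minimum infeasibility, and the best points among them, form the sets

$$
X_0^*:=\operatorname*{arg\,min}_{\mathbf x\in X}\big\|[\mathbf g(\mathbf x)]_+\big\|
\qquad\text{and}\qquad
X_f^*:=\operatorname*{arg\,min}_{\mathbf x\in X_0^*}f(\mathbf x).
$$

Both are nonempty and compact. As in [11], the minimization that defines $X_f^*$ is called the *selection problem*. If (2.1) is consistent, then $X_0^*$ and $X_f^*$ are its feasible and optimal sets.

### 2.1 The dual scheme and the known convergence result

The conditional $\varepsilon$-subgradient method [8, 11] starts from some $\mathbf u^0\in\mathbb R^m_+$. Iteration $t=0,1,\dots$ uses a step length $\alpha_t>0$ and a tolerance $\epsilon_t\ge0$, and finds an $\mathbf x^t\in X$ such that

$$
f(\mathbf x^t)+(\mathbf u^t)^{\mathrm T}\mathbf g(\mathbf x^t)\le f(\mathbf x)+(\mathbf u^t)^{\mathrm T}\mathbf g(\mathbf x)+\epsilon_t,\qquad \mathbf x\in X. \tag{2.2}
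$$

It then sets

$$
\mathbf u^{t+1}:=\big[\mathbf u^t+\alpha_t\big(\mathbf g(\mathbf x^t)-\boldsymbol\eta^t\big)\big]_+,
\qquad\text{where}\quad \boldsymbol\eta^t\le\mathbf 0,\quad (\mathbf u^t)^{\mathrm T}\boldsymbol\eta^t=0. \tag{2.3}
$$

Thus $\boldsymbol\eta^t$ is any normal vector to $\mathbb R^m_+$ at $\mathbf u^t$, and $\boldsymbol\eta^t=\mathbf 0$ gives the ordinary method. With $\Lambda_0:=0$, the cumulative step lengths and the *ergodic* iterates are

$$
\Lambda_t:=\sum_{s=0}^{t-1}\alpha_s,\qquad
\bar{\mathbf x}^t:=\frac1{\Lambda_t}\sum_{s=0}^{t-1}\alpha_s\mathbf x^s\in X,\qquad t\ge1. \tag{2.4}
$$

We refer to the following two groups of conditions:

$$
\{\boldsymbol\eta^t\}\text{ is bounded},\qquad \alpha_t\to0,\qquad \Lambda_t\to\infty,\qquad \epsilon_t\to0; \tag{2.5}
$$

$$
\sum_{t=0}^\infty\alpha_t^2<\infty,\qquad \sum_{t=0}^\infty\alpha_t\epsilon_t<\infty. \tag{2.6}
$$

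In this notation, the main result of [11] reads as follows.

**Theorem 2.1** (Önnheim et al. [11, Thm. 2.3]) *Let the iterates be given by (2.2)–(2.4), and assume (2.5) and (2.6).*

(a) *Then $\operatorname{dist}(\bar{\mathbf x}^t;X_0^*)\to0$.*

(b) *If, in addition, (2.1) is linear and $\epsilon_t=0$ for all $t$, then $\operatorname{dist}(\bar{\mathbf x}^t;X_f^*)\to0$.*

### 2.2 Outline and main result

Sect. 3 derives two inequalities for the iterates, and Sect. 4 passes to the limit in them. These two sections contain the whole proof and use no result from the references. Sect. 5 gives an example and a separation result, and Sect. 6 concludes.

From now on, fix a point $\mathbf x^*\in X_f^*$ and define the *vector of minimum infeasibility*

$$
\mathbf z:=[\mathbf g(\mathbf x^*)]_+ . \tag{2.7}
$$

**Theorem 2.2** (Main result) *Let the iterates be given by (2.2)–(2.4), and assume (2.5). Then, whether or not (2.1) is consistent,*

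$$
\operatorname{dist}(\bar{\mathbf x}^t;X_f^*)\to0
\qquad\text{and}\qquad
\Lambda_t^{-1}\mathbf u^t\to\mathbf z
\qquad\text{as } t\to\infty .
$$

Since $X_f^*\subseteq X_0^*$, this contains both parts of Theorem 2.1. It also shows that part (b) needs neither linearity, nor exact subproblem solutions, nor (2.6). In particular, the selection problem need not have Lagrange multipliers, a case that is left open in [11, Sect. 8, footnote 3].

The ingredients of the proof have a history. For consistent programs, where $\mathbf z=\mathbf 0$, the inequalities of Sect. 3 are essentially known. They correspond to the estimates for averaged primal iterates of Nedić and Ozdaglar [9], and to the drift-plus-penalty analysis of Neely [10], which yields asymptotic feasibility without a Slater point. The telescoping bound on the constraint values is also used in [7, 11].

The smallest shift that makes the constraints consistent is central to the study of augmented Lagrangian methods on infeasible problems, by Chiche and Gilbert [4], Dai and Zhang [5], and Andrews et al. [1]. The last of these establishes convergence to the closest feasible problem in a general convex setting, through the proximal point algorithm on the dual. Divergence along a vector of minimum norm goes back to Pazy [12] for nonexpansive maps. It appears in [2] for a primal–dual method, and in [13] for gradient methods on smooth convex functions that are unbounded below. The device of subtracting such a drift from the iterates is used by Bauschke and Moursi [3] for the Douglas–Rachford algorithm.

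The closest precursor is [11, Sect. 6.2], where, for linear programs, the entire component of $\mathbf u^t$ along the direction of divergence is projected away. We instead subtract the prescribed vector $\Lambda_t\mathbf z$. Our contribution is the observation that the estimates from the consistent case survive this subtraction.

## 3 A moving reference point for the dual iterates

We first record the usual optimality condition for the point of minimum norm in a convex set, here $\mathbf g(X)+\mathbb R^m_+$. We use the fact that $\mathbf a\le\mathbf b$ implies $\|[\mathbf a]_+\|\le\|\mathbf b\|$.

**Lemma 3.1** (Optimality of the vector of minimum infeasibility) *For all $\mathbf x\in X$, we have $\mathbf z^{\mathrm T}(\mathbf g(\mathbf x)-\mathbf z)\ge0$.*

*Proof* For $\lambda\in(0,1]$, let $\mathbf x_\lambda:=(1-\lambda)\mathbf x^*+\lambda\mathbf x\in X$. By convexity and $\mathbf g(\mathbf x^*)\le\mathbf z$, we have $\mathbf g(\mathbf x_\lambda)\le\mathbf z+\lambda(\mathbf g(\mathbf x)-\mathbf z)$. Since $\mathbf x^*\in X_0^*$,

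$$
\|\mathbf z\|^2\le\big\|[\mathbf g(\mathbf x_\lambda)]_+\big\|^2\le\big\|\mathbf z+\lambda(\mathbf g(\mathbf x)-\mathbf z)\big\|^2 .
$$

Expand the right-hand side, cancel $\|\mathbf z\|^2$, divide by $\lambda$, and let $\lambda\downarrow0$. $\square$

We now compare $\mathbf u^t$ with the moving point $\Lambda_t\mathbf z$. Define

$$
\mathbf w^t:=\mathbf u^t-\Lambda_t\mathbf z,\qquad
\mathbf d^t:=\mathbf g(\mathbf x^t)-\boldsymbol\eta^t-\mathbf z,\qquad
R_t:=\|\mathbf u^0\|^2+\sum_{s=0}^{t-1}\alpha_s\big(2\epsilon_s+\alpha_s\|\mathbf d^s\|^2\big).
$$

**Proposition 3.2** (Two telescoping inequalities) *For all $t\ge1$, the iterates (2.2)–(2.4) satisfy*

$$
\|\mathbf w^t\|^2+2\Lambda_t\big(f(\bar{\mathbf x}^t)-f(\mathbf x^*)\big)\le R_t, \tag{3.1}
$$

$$
\mathbf g(\bar{\mathbf x}^t)\le\Lambda_t^{-1}\mathbf u^t. \tag{3.2}
$$

*Proof* Lemma 3.1 and $\boldsymbol\eta^s\le\mathbf 0\le\mathbf z$ give $\mathbf z^{\mathrm T}\mathbf d^s\ge0$. Hence

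$$
(\mathbf w^s)^{\mathrm T}\mathbf d^s
\le(\mathbf u^s)^{\mathrm T}\mathbf d^s
\le(\mathbf u^s)^{\mathrm T}\big(\mathbf g(\mathbf x^s)-\mathbf g(\mathbf x^*)\big)
\le f(\mathbf x^*)-f(\mathbf x^s)+\epsilon_s .
$$

The second inequality uses $(\mathbf u^s)^{\mathrm T}\boldsymbol\eta^s=0$, $\mathbf u^s\ge\mathbf 0$ and $\mathbf g(\mathbf x^*)\le\mathbf z$. The third is (2.2) at $\mathbf x=\mathbf x^*$.

Taking the positive part in (2.3) cannot increase the distance to the nonnegative vector $\Lambda_{s+1}\mathbf z=\Lambda_s\mathbf z+\alpha_s\mathbf z$. Therefore

$$
\|\mathbf w^{s+1}\|^2\le\|\mathbf w^s+\alpha_s\mathbf d^s\|^2
\le\|\mathbf w^s\|^2+2\alpha_s\big(f(\mathbf x^*)-f(\mathbf x^s)+\epsilon_s\big)+\alpha_s^2\|\mathbf d^s\|^2 .
$$

Summing over $s=0,\dots,t-1$, and using $\mathbf w^0=\mathbf u^0$ and the convexity of $f$, gives (3.1).

Next, (2.3) implies $\alpha_s\mathbf g(\mathbf x^s)\le\mathbf u^{s+1}-\mathbf u^s$. Summing, and using the convexity of $\mathbf g$, gives $\Lambda_t\mathbf g(\bar{\mathbf x}^t)\le\mathbf u^t-\mathbf u^0\le\mathbf u^t$, which is (3.2). $\square$

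## 4 Primal and dual convergence

*Proof of Theorem 2.2* The sequence $\{\mathbf d^s\}$ is bounded, so $2\epsilon_s+\alpha_s\|\mathbf d^s\|^2\to0$ by (2.5). Since $\Lambda_t\to\infty$, the means of this sequence with weights $\alpha_s$ also tend to zero, and thus $R_t/\Lambda_t\to0$. With $\Delta:=f(\mathbf x^*)-\min_X f$, inequality (3.1) yields

$$
f(\bar{\mathbf x}^t)-f(\mathbf x^*)\le\frac{R_t}{2\Lambda_t}\to0,
\qquad
\Big\|\frac{\mathbf u^t}{\Lambda_t}-\mathbf z\Big\|^2\le\frac{R_t}{\Lambda_t^2}+\frac{2\Delta}{\Lambda_t}\to0 . \tag{4.1}
$$

Let $\bar{\mathbf x}\in X$ be any accumulation point of $\{\bar{\mathbf x}^t\}$. By (3.2), (4.1) and continuity, $\mathbf g(\bar{\mathbf x})\le\mathbf z$ and $f(\bar{\mathbf x})\le f(\mathbf x^*)$. The first inequality gives $\|[\mathbf g(\bar{\mathbf x})]_+\|\le\|\mathbf z\|$, so $\bar{\mathbf x}\in X_0^*$. The second then gives $\bar{\mathbf x}\in X_f^*$. As $X$ is compact, $\operatorname{dist}(\bar{\mathbf x}^t;X_f^*)\to0$. $\square$

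If (2.6) holds as well, then $\{R_t\}$ is bounded, and (3.2) and (4.1) give the one-sided error bounds

$$
f(\bar{\mathbf x}^t)\le f(\mathbf x^*)+O(\Lambda_t^{-1}),
\qquad
\big\|[\mathbf g(\bar{\mathbf x}^t)-\mathbf z]_+\big\|=O(\Lambda_t^{-1/2}).
$$

## 5 An illustration and a separation result

### 5.1 An example without Lagrange multipliers

Take

$$
X:=\{\mathbf x\in\mathbb R^3\mid x_1^2+x_2^2\le1,\ |x_3|\le1\},\qquad
f(\mathbf x):=x_2+x_3,\qquad
\mathbf g(\mathbf x):=(2-x_1,\,-x_3).
$$

This program is inconsistent, with $\mathbf z=(1,0)$, $X_0^*=\{(1,0)\}\times[0,1]$ and $X_f^*=\{(1,0,0)\}$. The selection problem is to minimize $f$ over $X$ subject to $\mathbf g(\mathbf x)\le\mathbf z$, and its optimal value is $0$. It has no Lagrange multipliers, because for every $\mathbf u\ge\mathbf 0$,

$$
\min_{\mathbf x\in X}\big\{f(\mathbf x)+\mathbf u^{\mathrm T}(\mathbf g(\mathbf x)-\mathbf z)\big\}
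=u_1-\sqrt{1+u_1^2}-|1-u_2|<0 .
$$

Theorem 2.1 locates the accumulation points of $\{\bar{\mathbf x}^t\}$ only within the segment $X_0^*$. Theorem 2.2 shows that $\bar{\mathbf x}^t\to(1,0,0)$ under (2.5). Averaging matters here, since an exact subproblem solution has $|x_3^t|=1$ whenever $u_2^t\ne1$.

### 5.2 Dual divergence and finite separation

The dual part of Theorem 2.2 gives counterparts of [11, Prop. 3.3, Cor. 5.5, Thm. 7.1].

**Corollary 5.1** (Direction of divergence and a separating hyper-surface) *Under the assumptions of Theorem 2.2, suppose that (2.1) is inconsistent. Then $\mathbf z\ne\mathbf 0$, $\|\mathbf u^t\|\to\infty$, and $\mathbf u^t/\|\mathbf u^t\|\to\mathbf z/\|\mathbf z\|$. Moreover, for all sufficiently large $t$,*

$$
\frac{(\mathbf u^t)^{\mathrm T}\mathbf g(\mathbf x)}{\|\mathbf u^t\|}>\frac{\|\mathbf z\|}{2}>0\ge\frac{(\mathbf u^t)^{\mathrm T}\mathbf g(\mathbf y)}{\|\mathbf u^t\|}
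$$

*for all $\mathbf x\in X$ and all $\mathbf y\in\mathbb R^n$ with $\mathbf g(\mathbf y)\le\mathbf 0$.*

*Proof* If $\mathbf z=\mathbf 0$, then $\mathbf x^*$ would be feasible. Hence $\mathbf z\ne\mathbf 0$, and the two limits follow from $\Lambda_t^{-1}\mathbf u^t\to\mathbf z$ and $\Lambda_t\to\infty$. Since $\mathbf g$ is bounded on $X$, the left-hand quotient converges uniformly on $X$ to $\mathbf z^{\mathrm T}\mathbf g(\mathbf x)/\|\mathbf z\|$, which is at least $\|\mathbf z\|$ by Lemma 3.1. The last inequality holds because $\mathbf u^t\ge\mathbf 0$. $\square$

## 6 Conclusions and further research

Measuring the dual iterates from the moving point $\Lambda_t\mathbf z$ reduces the theorem of [11] to one optimality condition and two telescoping sums. Under (2.5), the argument also shows that the ergodic iterates approach the solution set of the selection problem for every convex program of the form (2.1), whether or not that problem has Lagrange multipliers.

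The proof uses the step lengths as averaging weights, so it does not cover the more general weights of [6]. It also relies on the compactness of $X$ to bound the subgradients and the objective. Relaxing either restriction for inconsistent programs would be a natural next step.
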